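\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\TV}{d_{TV}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{How Many Samples per Domain Does It Take\\ to Beat the Shift Term?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider learning a class of VC dimension $d$ from $E$ source domains with $N$ samples each, when the average Jensen--Shannon distance between sources and targets is at most $\lambda$. Zheng (2026) gives a generalization bound that is linear in $\lambda$, and a per-domain sample criterion whose intercept grows with $d$. We determine how far both can be improved. The linear term is unavoidable for every learner that pools the domains. For general learners, one target and Massart margin $m$, the minimax excess risk of every class with $d\ge3$ is
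\[
\min\Big\{\lambda,\frac{\lambda^2}{m}\Big\}+\frac{\lambda}{\sqrt{N\min\{N,\ln(e+\lambda E\sqrt N/d)\}}}
\]
up to absolute constants, once $E$ exceeds an explicit polynomial threshold. Below the threshold, adding the usual term $d/(mEN)$ gives the rate up to one logarithmic factor. Consequently, the sample criterion for an attainable error $\epsilon$ does have an irreducible intercept. It is of order $\lambda/\epsilon$ and depends on neither $d$ nor $m$. The lower bound for the intercept uses only noiseless domains. It is matched by a tournament that compares corrected square roots of per-domain error counts.
\end{abstract}

\section{Introduction}

For i.i.d.\ data, the relation between sample size and excess risk is well understood. Under Massart's condition with margin $m$, a class of VC dimension $d$ is learned from $n$ samples at the rate $d/(mn)$, up to a logarithm \citep{MN06}. In domain generalization (DG) there are two sample sizes, the number $E$ of source domains and the number $N$ of samples in each. Bounds for this setting also contain a shift term, which measures the distance between sources and targets. Since \citet{BD10}, this term has usually been added to the sampling error as a cost that no amount of data reduces.

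Recently, \citet{Z26} asked how large $N$ must be. For empirical risk minimization (ERM) on the pooled data, that work states a target excess risk of order
\begin{equation}\label{eq:zheng}
\frac1{\sqrt{EN}}+\frac{d}{mN}+\lambda,
\end{equation}
up to logarithms, where $\lambda$ is an average of Jensen--Shannon distances over source--target pairs. The first two terms lead to a criterion for error $\epsilon$ of the form $N\gtrsim 1/(\epsilon^2E)+d/(m\epsilon)$. Its intercept is described as irreducible, and the shift term is treated as outside the learner's control. No minimax lower bound is given for either assertion.

Here we find the best bound that can be stated in these parameters. The answer comes from a particular feature of \eqref{eq:zheng}: it averages distances, and not their squares. A small average distance therefore permits a few distant sources, and these can outvote all the others in the pooled sample. A learner can discount them only by examining several samples from the same domain. The shift term thus depends on $N$, and this dependence is what produces an intercept.

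Our contributions are the following.
\begin{itemize}
\item We prove lower bounds for every class of VC dimension at least three. Pooled learners have error of order $\lambda$ however large $E$ and $N$ are (Theorem~\ref{th:pool}). All learners have error of order at least $\lambda/N$ for every $E$, and more than that unless $E$ is exponential in $N$ (Theorem~\ref{th:lower}).
\item We construct a learner that attains the general lower bound (Theorem~\ref{th:upper}). This determines the minimax rate for any number of targets, and gives necessary and sufficient per-domain sample criteria (Theorem~\ref{th:rate}). With one target and constant margin, the shift term falls from $\lambda$ to $\lambda^2$ as $N$ grows.
\end{itemize}

\section{Theoretical Results}

\subsection{Preliminaries}

Let $\cH$ be a class of classifiers $h:\mathcal X\to\{0,1\}$ with VC dimension $d\ge3$. We take $\cH$ countable to avoid questions of measurability. A domain is a distribution $P$ on $\mathcal X\times\{0,1\}$. Write $\eta_P(x)=P(Y=1\mid X=x)$, let $s_P$ be a Bayes classifier, and define the excess risk
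\[
\ell_P(h)=P(h(X)\ne Y)-P(s_P(X)\ne Y).
\]
For $m\in(0,1]$, let $\cP(m)$ be the set of domains for which $s_P$ can be chosen in $\cH$ and $|2\eta_P(X)-1|\ge m$ almost surely. Each such domain satisfies the margin inequality
\begin{equation}\label{eq:margin}
\ell_P(h)\ge m\,P(h(X)\ne s_P(X)).
\end{equation}
Different domains may have different Bayes classifiers.

An \emph{instance} consists of sources $P_1,\dots,P_E$ and targets $T_1,\dots,T_{E_t}$. The learner receives $N$ samples from each source, all independent, and knows which source produced each sample. It receives nothing from the targets. The generalization error and the shift are
\[
\Err(h)=\frac1{E_t}\sum_{j=1}^{E_t}\ell_{T_j}(h),\qquad
\Lambda=\frac1{EE_t}\sum_{i=1}^E\sum_{j=1}^{E_t}d_{JS}(P_i,T_j).
\]
Here $d_{JS}(P,T)^2=\frac12KL(P\|\frac{P+T}2)+\frac12KL(T\|\frac{P+T}2)$, with natural logarithms. This is the setting of \citet{Z26} with the $0$--$1$ loss. The shift term of that work has a second summand, which does not affect our results (Section~\ref{sec:disc}).

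Fix $\lambda\in(0,1]$. An instance is \emph{admissible} if all its domains lie in $\cP(m)$ and $\Lambda\le\lambda$. The minimax error $\epsilon^*$ is the infimum of those $\epsilon$ for which some learner satisfies $\Pr\{\Err(\hat h)>\epsilon\}\le1/10$ on every admissible instance. Learners may be randomized, may output classifiers outside $\cH$, and may know all the parameters.

We assume $EN\ge d/m^2$. This is weaker than the assumption $N\ge d/m^2$ of \citet{Z26}. Our rates are expressed through
\begin{gather*}
r=\frac d{mEN},\qquad \kappa=\ln\frac{2eEN}{d},\qquad F=\min\Big\{\lambda,\frac{E_t\lambda^2}{m}\Big\},\qquad Q=\frac{\lambda E\sqrt N}{d},\\
\Psi(u)=\frac{\lambda}{\sqrt{N\min\{N,\ln(e+u)\}}}.
\end{gather*}
The letters $c,C,C_1,C_2$ denote positive absolute constants, and $c,C$ may change from line to line. Auxiliary lemmas are proved in the appendix.

\subsection{Lower Bounds}

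Put $n=d-1$, and fix points $x_0,x_1,\dots,x_n$ shattered by $\cH$. All domains in this subsection are supported on these points, so each has a Bayes classifier in $\cH$.

Call a learner \emph{pooled} if it uses the data only through the unordered collection of the $EN$ labeled samples. ERM across domains is an example.

\begin{theorem}\label{th:pool}
Let $1/E\le\lambda\le1/2$. For every $N$ and every pooled learner, there is a noiseless admissible instance on which $\Err(\hat h)\ge\lambda/32$ with probability at least $3/8$.
\end{theorem}

\begin{proof}
Let $q=\lfloor\lambda E\rfloor$ and $a=q/(16(E-q))$, so that $\lambda/32\le a\le1/16$. We define one instance for each $y\in\{0,1\}$. All targets and $E-q$ sources put mass $a$ on $(x_1,y)$. The other $q$ sources put mass $1/16$ on $(x_1,1-y)$. All remaining mass is on $(x_0,0)$. Since $d_{JS}\le1$, we have $\Lambda\le q/E\le\lambda$.

The pooled sample is determined by the numbers of copies of $(x_1,0)$ and $(x_1,1)$. In both instances these are independent binomial variables with mean $qN/16$ and success probabilities at most $1/16$. The law $\Bin(k,p)$ is within total variation distance $p$ of the Poisson law with mean $kp$ \citep{BH84}. The two laws of the pooled sample are therefore within distance $1/4$. In one of the instances, $\hat h(x_1)\ne y$ with probability at least $3/8$, and this mistake costs $a$.
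\end{proof}

\noindent\textbf{Remarks}. (a) The linear shift term in \eqref{eq:zheng} cannot be improved for the learner to which it refers. (b) The construction adapts the classical argument for malicious noise \citep{KL93}. \citet{KFAL20} prove a related limitation of merging adversarial sources.

\medskip
For large $N$, the two instances above are easily distinguished by looking at each domain separately. The next theorem hides the distant sources from every learner.

\begin{theorem}[Lower Bound]\label{th:lower}
We have $\epsilon^*\ge c\,(r+F+\Psi(Q))$.
\end{theorem}

\begin{proof}
To prove $\epsilon^*\ge\epsilon_0$, it suffices to find, for every learner, an admissible instance with $\Pr\{\Err(\hat h)\ge\epsilon_0\}\ge1/8$. We treat the three terms separately.

\emph{Step 1: the term $r$.} This is the usual i.i.d.\ argument \citep{MN06}. Let $a=1/(8ENm^2)$, so that $na\le1$. For $\sigma\in\{0,1\}^n$, let all sources and targets be the following domain. Each $x_j$ with $j\ge1$ has mass $a$ and carries the label $\sigma_j$ with probability $(1+m)/2$. The remaining mass is on $(x_0,0)$.

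Changing one bit of $\sigma$ moves this domain by a squared Hellinger distance of $2a(1-\sqrt{1-m^2})\le2am^2$. It thus moves the law of the data by at most $\sqrt{2ENam^2}=1/2$ in total variation. By Lemma~\ref{lem:assouad}, $\Err(\hat h)\ge man/8\ge r/96$ with probability at least $1/7$ for some $\sigma$.

\emph{Step 2: the term $F$.} Let $P$ put mass $1-a$ on $(x_0,0)$ and mass $a/2$ on each of $x_1,x_2$. Their Bayes labels are $0$ and $1$, and each is observed with probability $(1+m')/2$, where $m'\ge m$. Let $P'$ be obtained by exchanging these two Bayes labels. Bounding $KL$ by $\chi^2$ gives $d_{JS}(P,P')\le m'\sqrt a$. Also $\ell_P(h)+\ell_{P'}(h)\ge am'$ for every $h$.

Let all sources equal $P$. In the first instance all targets equal $P$. In the second, $q$ of them are replaced by $P'$. The data have the same law in both instances, and the two errors of any $h$ sum to at least $qam'/E_t$. Choose
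\[
(q,m',a)=\begin{cases}
(1,\ m,\ (\lambda E_t/m)^2)&\text{if }\lambda E_t\le m,\\
(1,\ \lambda E_t,\ 1)&\text{if }m<\lambda E_t\le1,\\
(\lfloor\lambda E_t\rfloor,\ 1,\ 1)&\text{if }\lambda E_t>1.
\end{cases}
\]
Then $\Lambda\le qm'\sqrt a/E_t\le\lambda$ and $qam'/E_t\ge F/2$. In one of the instances, the error is at least $F/4$ with probability at least $1/2$.

\emph{Step 3: the construction for $\Psi(Q)$.} Set
\[
k=\min\{N,\lceil\ln(e+Q)\rceil\},\qquad \tau=\frac1{64kN},\qquad a=\frac{\lambda\sqrt\tau}{112\,n}.
\]
Since $\lambda\sqrt\tau\ge\Psi(Q)/12$, it suffices to prove $\epsilon^*\ge c\lambda\sqrt\tau$. If $\lambda>\sqrt\tau$, this follows from Step 2 and $F\ge\lambda^2$. So assume $\lambda\le\sqrt\tau$, which gives $na<\tau$. Let $z_l$ and $\nu_l$, for $1\le l\le k$, be the nodes and weights of Lemma~\ref{lem:interp}.

A \emph{state} is a pair $(u,y)\in[0,1]\times\{0,1\}$. States $(u_1,y_1),\dots,(u_n,y_n)$ define a domain as follows. Toss $n$ independent coins, where coin $j$ shows heads with probability $u_j$. Output $(x_j,y_j)$ for the first $j$ that shows heads, and output $(x_0,0)$ if there is none. This domain is noiseless, so it lies in $\cP(m)$.

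For $y\in\{0,1\}$, let $\pi_y$ be the probability measure on states proportional to
\[
\delta_{(a,y)}+\sum_{l:\,\nu_l>0}\nu_l\,\delta_{(z_l,1-y)}+\sum_{l:\,\nu_l<0}|\nu_l|\,\delta_{(z_l,y)} .
\]
Its normalizing constant $Z=1+\sum_l|\nu_l|$ does not depend on $y$. Draw $\sigma$ uniformly from $\{0,1\}^n$. Every target is the domain $T_\sigma$ with states $(a,\sigma_j)$. Given $\sigma$, draw the $j$th state of source $i$ from $\pi_{\sigma_j}$, independently over $i$ and $j$.

\emph{Step 4: the shift is small.} Call a coordinate $j$ of a source exceptional if $u_j\ne a$. In that case $u_j>a$. Couple the coins of the source and the target monotonically. Their outputs agree unless an exceptional coin of the source shows heads. By Lemma~\ref{lem:js},
\[
d_{JS}(P_i,T_\sigma)\le\Big(\sum_{j\text{ exceptional}}u_j\Big)^{1/2}\le\sum_{j\text{ exceptional}}\sqrt{u_j}.
\]
Lemma~\ref{lem:interp} now gives
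\[
\Ex\Lambda\le n\sum_l|\nu_l|\sqrt{z_l}\le\frac{2na}{\sqrt\tau}=\frac\lambda{56}.
\]
The random instance is therefore admissible with probability at least $55/56$.

\emph{Step 5: the labels are hidden.} Fix a source and a coordinate $j$. Define its \emph{record} as the word in $\{*,0,1\}^N$ that has the letter $y_j$ at each toss where coin $j$ shows heads, and $*$ elsewhere. The data are a function of the records, and the records are independent given $\sigma$.

Fix a set of words, and let $p_y(u)$ be its probability when the state is $(u,y)$. Conditioning on the number of heads shows that $p_y(u)=\Ex f_y(\Bin(N,u))$ for some $f_y$ with values in $[0,1]$. Also $p_0(0)=p_1(0)$. The probabilities of the set under $\pi_0$ and $\pi_1$ differ by
\[
\frac1Z\Big|p_0(a)-p_1(a)-\sum_l\nu_l\big(p_0(z_l)-p_1(z_l)\big)\Big|.
\]
By Lemma~\ref{lem:interp}, this is zero if $k=N$, and is at most $20Nae^{-k}$ otherwise.

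Changing $\sigma_j$ affects $E$ records. Since $\sqrt\tau\le1/(8\sqrt N)$ and $n\ge2d/3$, we have $ENa\le Q/500$. If $k<N$, then $e^k\ge Q$. In either case, changing one bit of $\sigma$ moves the law of the data by at most $1/25$ in total variation.

By Lemma~\ref{lem:assouad}, with probability at least $1/7$ we have $\hat h(x_j)\ne\sigma_j$ for at least $n/8$ indices $j$. Each $x_j$ has target mass at least $a(1-na)\ge a/2$. Hence, with probability at least $1/7-1/56=1/8$, the instance is admissible and
\[
\Err(\hat h)\ge\frac{na}{16}=\frac{\lambda\sqrt\tau}{1792}.
\]
By averaging, some fixed admissible instance has this error with probability at least $1/8$.
\end{proof}

\noindent\textbf{Remarks}. (a) When $k=N$, the law of the data in Step 5 does not depend on $\sigma$ at all. This is why no number of domains removes the term $\lambda/N$. (b) Each of the $d-1$ coordinates receives an equal share of the shift budget. As a result, $d$ enters $\Psi(Q)$ only inside the logarithm.

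\subsection{Tighter Bounds}

We now construct a learner that attains Theorem~\ref{th:lower}. The guiding fact is that $P\mapsto\sqrt{P(A)}$ is Lipschitz with respect to $d_{JS}$, for every event $A$. An average of square roots over the sources is therefore within $O(\Lambda)$ of its value at a single target. For rare events, this is much more precise than the corresponding statement about an average of probabilities.

For $h,g\in\cH$, let $A(h,g)=\{(x,y):h(x)\ne y,\ g(x)=y\}$. Let $K_i(A)$ be the number of samples of source $i$ that lie in $A$. Given a score $w:\{0,\dots,N\}\to\mathbb R$, define
\begin{equation}\label{eq:learner}
\begin{gathered}
S(h,g)=\frac1E\sum_{i=1}^E\Big[w\big(K_i(A(h,g))\big)-w\big(K_i(A(g,h))\big)\Big],\\
\hat h\in\arg\min_{h\in\cH}\max_{g\in\cH}S(h,g).
\end{gathered}
\end{equation}
The extrema exist because $S$ takes finitely many values. The score $w(k)=k/N$ gives pooled ERM. We use instead the score $w_L$ of Lemma~\ref{lem:score}. It equals $\sqrt{k/N}$ plus a correction that reduces the bias for rare events, and the parameter $L\in[1,N]$ sets the strength of the correction.

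\begin{theorem}[Generalization Bound]\label{th:upper}
Let the sources be arbitrary, let $L\in[1,N]$ and $\delta\in(0,1)$, and let $\hat h$ be given by \eqref{eq:learner} with $w=w_L$. With probability at least $1-\delta$, simultaneously for all $T\in\cP(m)$,
\[
\ell_T(\hat h)\le C\left(e^{28L}\,\frac{d\kappa+\ln(1/\delta)}{mEN}+\frac{\lambda_T}{\sqrt{NL}}+\min\Big\{\lambda_T,\frac{\lambda_T^2}m\Big\}\right),
\]
where $\lambda_T=E^{-1}\sum_id_{JS}(P_i,T)$.
\end{theorem}

\begin{proof}
Put
\[
\Omega=\sqrt{NL},\qquad b=e^{14L},\qquad\Gamma=3d\kappa+\ln(1/\delta),\qquad U=\frac{b^2\Gamma}{EN}.
\]
By Sauer's lemma, the sets $A(h,g)$ have at most $e^{2d\kappa}$ traces on any $2EN$ points. Moreover $e^{d\kappa}\ge2eEN\ge4E+1$, because $u\mapsto(2eEN/u)^u$ increases on $[1,2EN]$. By Lemma~\ref{lem:score}(ii), Lemma~\ref{lem:dev} applies to these sets with $f=\sqrt N w/b$ and this $\Gamma$. We work on the resulting event, which does not depend on $T$.

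Fix $T\in\cP(m)$, and write $s=s_T$ and $\rho_i=d_{JS}(P_i,T)$. For $h\in\cH$, let
\begin{gather*}
p_+=T(A(h,s)),\qquad p_-=T(A(s,h)),\\
\mu=p_+-p_-=\ell_T(h),\qquad a=p_++p_-,\qquad \omega=\min\{\Omega,a^{-1/2}\}.
\end{gather*}
By \eqref{eq:margin}, $a\le\min\{1,\mu/m\}$.

\emph{The mean.} Let $\varphi(x)=\Ex w(\Bin(N,x))$. Lemma~\ref{lem:score}(i) and Lemma~\ref{lem:js} give, for every $A$,
\[
|\varphi(P_i(A))-\varphi(T(A))|\le6\,\big|\sqrt{P_i(A)}-\sqrt{T(A)}\big|\le12\rho_i .
\]
On $[p_-,p_+]$ we have $\varphi'\ge\omega/10$. Therefore
\begin{equation}\label{eq:mean}
\Ex S(h,s)\ge\varphi(p_+)-\varphi(p_-)-24\lambda_T\ge\frac{\omega\mu}{10}-24\lambda_T .
\end{equation}

\emph{The fluctuation.} Let $A$ be $A(h,s)$ or $A(s,h)$. Lemma~\ref{lem:js} gives $P_i(A)\le2a+8\rho_i^2$, and hence
\[
\min\{1,NP_i(A)\}\le2Na+\min\{1,8N\rho_i^2\}\le2Na+3\sqrt N\rho_i .
\]
Since $\Gamma/E\le NU$, Lemma~\ref{lem:dev} yields
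\begin{align*}
|S(h,s)-\Ex S(h,s)|&\le2\sqrt{2U\min\{2,\ 8Na+12\sqrt N\lambda_T+3NU\}}\\
&\le C\Big(\min\{\sqrt U,\sqrt{NUa}\}+\lambda_T+\min\{\sqrt U,\sqrt N\,U\}\Big).
\end{align*}
The second line uses subadditivity and $(\sqrt NU\lambda_T)^{1/2}\le\lambda_T+\sqrt NU$.

Because $\sqrt N\le\Omega$, the first minimum is at most $\omega\sqrt{Ua}$. The other two terms sum to at most
\[
\beta:=\lambda_T+\min\{\sqrt U,\ \Omega U/m\},
\]
which does not depend on $h$. Together with \eqref{eq:mean}, this gives
\[
S(h,s)\ge\omega\Big(\frac\mu{10}-C_1\sqrt{Ua}\Big)-C_1\beta .
\]
Suppose that $C_1\sqrt{Ua}>\mu/20$. Then $ma\le\mu$ implies $\sqrt{Ua}\le20C_1U/m$, so
\[
\omega\sqrt{Ua}\le\min\{\sqrt U,\ 20C_1\Omega U/m\}\le C\beta .
\]
Thus, whether or not $C_1\sqrt{Ua}>\mu/20$, we have
\begin{equation}\label{eq:key}
S(h,s)\ge\frac{\omega\mu}{20}-C_2\beta\qquad\text{for all }h\in\cH .
\end{equation}

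\emph{The winner.} Since $S$ is antisymmetric, \eqref{eq:key} gives $\max_gS(s,g)\le C_2\beta$. The definition of $\hat h$ then gives $S(\hat h,s)\le C_2\beta$. Applying \eqref{eq:key} to $h=\hat h$, we obtain $\omega\mu\le40C_2\beta$.

If $\omega=\Omega$, it follows that $\mu\le C(\lambda_T/\Omega+U/m)$. Otherwise $\mu\le C(\sqrt U+\lambda_T)\sqrt a$, so that $\mu\le2C\sqrt{Ua}$ or $\mu\le2C\lambda_T\sqrt a$. Since $a\le\min\{1,\mu/m\}$, the first alternative bounds $\mu$ by a constant times $U/m$. The second bounds it by a constant times $\min\{\lambda_T,\lambda_T^2/m\}$.
\end{proof}

\noindent\textbf{Remarks}. (a) The proof assumes nothing about the noise or the Bayes classifiers of the sources. (b) For $L=1$ one may use the plain score $\sqrt{k/N}$, so this version of the learner has no tuning parameter. (c) A larger $L$ divides the middle term by $\sqrt L$ and multiplies the sampling term by $e^{O(L)}$. Additional domains pay for this factor.

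\medskip
Balancing these two effects gives our main result.

\begin{theorem}[Minimax Rate]\label{th:rate}
For every class of VC dimension $d\ge3$, all $m,\lambda\in(0,1]$, and all $E,N,E_t$ with $EN\ge d/m^2$,
\begin{equation}\label{eq:rate}
c\,\big(r+F+\Psi(Q)\big)\le\epsilon^*\le C\,\big(\kappa r+F+\Psi(mQ/\kappa)\big).
\end{equation}
The two sides always agree within a factor $O(\kappa)$. If $Q\ge(\kappa/m)^2$, then, up to absolute constants,
\begin{equation}\label{eq:sharp}
\epsilon^*\asymp\min\Big\{\lambda,\frac{E_t\lambda^2}m\Big\}+\frac{\lambda}{\sqrt{N\ln(e+Q)}}+\frac\lambda N .
\end{equation}
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{th:lower}. For the upper bound, take $\delta=1/10$ in Theorem~\ref{th:upper} and average over the targets. The numbers $\lambda_{T_j}$ have mean at most $\lambda$, and each is at most $E_t\lambda$. Their squares thus have mean at most $E_t\lambda^2$. Hence
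\[
\epsilon^*\le C\big(e^{28L}\kappa r+\lambda/\sqrt{NL}+F\big).
\]
Let $u=mQ/\kappa$, so that $\kappa r=\lambda/(u\sqrt N)$, and choose
\[
L=\min\{N,\max\{1,(\ln u)/56\}\}.
\]
Then $\lambda/\sqrt{NL}\le C\Psi(u)$ and $e^{28L}\le e^{28}+\sqrt u$. If $u\le1$, then $\sqrt u\,\kappa r\le\kappa r$. If $u>1$, then $\sqrt u\,\kappa r=\lambda/\sqrt{uN}\le C\Psi(u)$. This proves \eqref{eq:rate}.

Since $Q\le EN/d$, we have $\ln(e+Q)\le\kappa$. Therefore $\Psi(u)\le\lambda/\sqrt N\le\sqrt\kappa\,\Psi(Q)$, which gives the factor $O(\kappa)$. Finally, $Q\ge(\kappa/m)^2$ implies $u\ge\sqrt Q\ge1$. In that case $\kappa r\le C\Psi(u)$ and $\Psi(u)\le\sqrt2\,\Psi(Q)$, and \eqref{eq:sharp} follows.
\end{proof}

\noindent\textbf{Remarks}. (a) The condition for \eqref{eq:sharp} reads $E\ge d\kappa^2/(m^2\lambda\sqrt N)$. It holds for all sufficiently large $E$. (b) The number of targets matters. If $E_t\ge m/\lambda$, the shift budget can be spent on a few distant targets, and the linear term is optimal for all learners. If $E_t\ll m/\lambda$, it can be reduced by a factor of order $m/(E_t\lambda)$, and no further.

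\medskip
Rearranging \eqref{eq:rate} gives the per-domain sample criteria. If $\epsilon^*\le\epsilon$, then $\epsilon\ge cF$ and
\begin{equation}\label{eq:nec}
N\ge c\left(\frac{d}{m\epsilon E}+\frac{\lambda^2}{\epsilon^2\ln(e+Q)}+\frac\lambda\epsilon\right).
\end{equation}
Conversely, $\epsilon^*\le\epsilon$ whenever $\epsilon\ge CF$ and
\begin{equation}\label{eq:suf}
N\ge C\left(\frac{\kappa d}{m\epsilon E}+\frac{\lambda^2}{\epsilon^2\ln(e+mQ/\kappa)}+\frac\lambda\epsilon\right).
\end{equation}
The first term is inversely linear in $E$, up to a logarithm. The second decays only like $1/\ln E$. The third does not decay. Thus, for $\epsilon\ge CF$ and an unlimited supply of domains, \textbf{$\Theta(1+\lambda/\epsilon)$ samples per domain are necessary and sufficient}.

\subsection{Discussion}\label{sec:disc}

\noindent\textbf{(1) The intercept $d/(m\epsilon)$}. By \eqref{eq:suf}, this intercept is not needed for generalization, since the cost of the VC dimension is shared among the domains. In \citet{Z26} it is derived from Theorem 1 of that paper, which does not hold as stated. Take two noiseless sources concentrated on the same point, with opposite labels. The average relative training loss of any classifier is $1/2$ for every $N$, whereas the stated bound tends to zero. The proof compares the pooled minimizer with the domain-wise minimizers in the wrong direction. Our arguments use the setting of that paper and none of its theorems.

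\medskip
\noindent\textbf{(2) The full shift term}. The shift term of \citet{Z26} equals $2\sqrt2(\Lambda+\Lambda')$, where $\Lambda'$ is defined like $\Lambda$ from the laws of $(s_P(X),Y)$. Our upper bounds remain valid under the stronger constraint $\Lambda+\Lambda'\le\lambda$. So do the lower bounds, after halving $\lambda$. Indeed, $\Lambda'=0$ in Steps 1 and 2 of Theorem~\ref{th:lower}. In the other constructions $s_P(X)=Y$, so $\Lambda'\le\Lambda$ by data processing. Theorem~\ref{th:rate} therefore holds for the full term as well.

\medskip
\noindent\textbf{(3) An example}. Fix $d$ and $m$, take one target, and ask for error $\epsilon=\lambda^{3/2}$ with $\lambda$ small. No pooled learner achieves this for any $N$ and any $E\ge1/\lambda$. With $E=\lceil\lambda^{-3}\rceil$ domains, the required $N$ is of order $1/(\lambda\ln(1/\lambda))$. With unlimited domains, it is of order $\lambda^{-1/2}$.

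\medskip
\noindent\textbf{(4) Closest results}. Errors that decrease with the per-source sample size are known for untrusted batches \citep{QV18} and for adversarial multi-source learning \citep{KFAL20}. Suppose that a fraction $\alpha$ of the batches is arbitrary, and that the others come from distributions within total variation distance $\zeta$ of the target. Given enough batches, \citet{JO20} obtain excess risk $O(\zeta+\alpha\sqrt{\ln(1/\alpha)/N})$ for VC classes. In our model every source may be at total variation distance of order $\lambda$, so this guarantee does not go below order $\lambda$. Theorem~\ref{th:upper} reaches $\lambda^2/m$, with a fast sampling term and no division into good and bad sources. Its dependence on $N$ can also be $1/N$ in place of $1/\sqrt N$. This gain uses the fact that even a distant domain produces i.i.d.\ samples.

The factor $1/\sqrt{N\min\{N,\ln E\}}$ occurs when the distribution of the biases of $E$ coins is estimated in Wasserstein distance from $N$ tosses each \citep{TKV17,VKKV19}. Polynomial approximation is the reason in both problems. Here the approximation error must in addition be proportional to $\lambda$, and the fluctuations must be controlled at the fast rate over a VC class. Lemmas~\ref{lem:score} and~\ref{lem:dev} provide these two properties.

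\medskip
\noindent\textbf{(5) Limitations}. When $Q<(\kappa/m)^2$, a logarithmic gap remains. Even without shift, the presence of a logarithm in the sampling term depends on the class \citep{MN06}. Our choice of $L$ uses $m$ and $\lambda$, although $L=1$ loses at most a factor $\sqrt\kappa$ in the term $\Psi(Q)$. We treat equal sample sizes and the $0$--$1$ loss, we have not optimized constants, and we make no claim of computational efficiency.

\section{Related Works}

\noindent\textbf{Theoretical Bounds}: The number of domains needed for DG is characterized by \citet{DHS25}, and \citet{DGH26} study adversarially chosen domains without a divergence constraint. \citet{HK22} and \citet{HX26} prove limits on adaptation when all tasks share an optimal classifier. \citet{ABBSSU24} study the number of samples per task needed to learn a shared representation. Our lower bound follows the moment-matching method for nonsmooth functionals \citep{LNS99,CL11,WY16}. Logarithmic gains against structured outliers are known in Gaussian location models \citep{CDRV21}.

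\medskip
\noindent\textbf{Learning Methods}: The min--max form of \eqref{eq:learner} is taken from $\rho$-estimation \citep{BBS17} and from min--max median-of-means estimation \citep{LL20}. Comparing hypotheses block by block is the idea behind the tournaments of \citet{LM20}. The square root is the classical variance-stabilizing transformation for counts, and correcting a plug-in estimate by an unbiased estimate of a polynomial follows \citet{CL11} and \citet{WY16}. Lemma~\ref{lem:dev} is a variant of the Vapnik--Chervonenkis symmetrization argument for relative deviations.

\section{Conclusion}

We determined the best generalization bound in terms of the VC dimension, the margin, the sample sizes and the average Jensen--Shannon shift. The result is sharp up to absolute constants once $E$ passes a polynomial threshold, and up to one logarithm before that. More domains can pay for the complexity of the class. Reducing the error far below the shift requires several samples from the same domain, and order $\lambda/\epsilon$ of them are needed however many domains there are. Whether the same rate can be reached with polynomially many calls to an ERM oracle remains open.

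\appendix
\section{}

This appendix proves the lemmas used above. The first two are standard.

\subsection{Lemmas}

\begin{lemma}\label{lem:js}
For all distributions $P,T$ and all events $A$,
\[
\big|\sqrt{P(A)}-\sqrt{T(A)}\big|\le2\,d_{JS}(P,T)\qquad\text{and}\qquad d_{JS}(P,T)^2\le\TV(P,T).
\]
\end{lemma}

\begin{proof}
Let $H(P,T)=\|\sqrt{dP}-\sqrt{dT}\|_2$ be the Hellinger distance, and let $M=(P+T)/2$. Since $KL\ge H^2$,
\[
d_{JS}(P,T)^2\ge\tfrac12\big(H(P,M)^2+H(T,M)^2\big)\ge\tfrac14H(P,T)^2 .
\]
The triangle inequality in $L^2(A)$ gives $|\sqrt{P(A)}-\sqrt{T(A)}|\le H(P,T)$.

For the second claim, let $t=\TV(P,T)$ and write $P=(1-t)R+tP'$ and $T=(1-t)R+tT'$ with distributions $R,P',T'$. Joint convexity gives $d_{JS}(P,T)^2\le t\,d_{JS}(P',T')^2\le t\ln2$.
\end{proof}

\begin{lemma}[Assouad]\label{lem:assouad}
Let $\sigma$ be uniform on $\{0,1\}^n$. Suppose that changing one bit of $\sigma$ moves the law of the data by at most $1/2$ in total variation. Then any estimate of $\sigma$ is wrong in at least $n/8$ bits with probability at least $1/7$.
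\end{lemma}

\begin{proof}
Each bit is wrong with probability at least $1/4$. If $p$ is the probability in question, the expected number of wrong bits is at least $n/4$ and at most $n/8+7np/8$.
\end{proof}

\begin{lemma}[Interpolation at Odd Squares]\label{lem:interp}
Let $1\le k\le N$ be integers, let $\tau=1/(64kN)$ and $0<a\le\tau$, and put $z_l=(2l-1)^2\tau$ for $1\le l\le k$. There are real numbers $\nu_1,\dots,\nu_k$ with
\[
\sum_l|\nu_l|\sqrt{z_l}\le\frac{2a}{\sqrt\tau}
\]
and the following property. For every $f:\{0,\dots,N\}\to[-1,1]$, the polynomial $p(u)=\Ex f(\Bin(N,u))$ satisfies
\[
\Big|p(a)-p(0)-\sum_l\nu_l\big(p(z_l)-p(0)\big)\Big|\le10Nae^{-k}.
\]
If $k=N$, the left-hand side is zero.
\end{lemma}

\begin{proof}
Let $B_1,\dots,B_k$ be the Lagrange basis polynomials of the nodes $z_1,\dots,z_k$, and set $\nu_l=aB_l(a)/z_l$. Since $0<a\le z_1$, we have $|B_l(a)|\le|B_l(0)|$. The identity $(2i-1)^2-(2l-1)^2=4(i-l)(i+l-1)$ gives
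\[
|B_l(0)|=\frac{((2k-1)!!)^2}{(2l-1)\,4^{k-1}\,(k-l)!\,(k+l-1)!}\le\frac{|B_1(0)|}{2l-1},
\]
because $(k-l)!\,(k+l-1)!$ increases with $l$. Also
\[
|B_1(0)|=\prod_{i=2}^k\Big(1+\frac1{4i(i-1)}\Big)\le e^{1/4}.
\]
It follows that
\[
\sum_l|\nu_l|\sqrt{z_l}\le\frac{e^{1/4}a}{\sqrt\tau}\sum_{l\ge1}\frac1{(2l-1)^2}\le\frac{2a}{\sqrt\tau},\qquad\sum_l|\nu_l|z_l\le2ak .
\]

For $1\le i\le k$, interpolation of $u^{i-1}$ is exact, so $a^i=\sum_l\nu_lz_l^i$. This settles the case $k=N$. For $i>k$, note that $a$ and all the nodes are at most $\Delta=k/(16N)$. Hence
\[
\Big|a^i-\sum_l\nu_lz_l^i\Big|\le3ak\Delta^{i-1}.
\]
The coefficient of $u^i$ in $p$ is $\binom Ni$ times the $i$th forward difference of $f$ at $0$. Its absolute value is at most $(2N)^i/i!$. The quantity to be bounded is therefore at most
\[
6Nak\sum_{i\ge k}\frac{(k/8)^i}{(i+1)!}\le6Na\sum_{i\ge k}(e/8)^i\le10Nae^{-k}.
\]
Here we used $(i+1)!\ge k\,(k/e)^i$ for $i\ge k$, and $e/8<1/e$.
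\end{proof}

\begin{lemma}[Corrected Square Root]\label{lem:score}
Let $L\in[1,N]$ and $\Omega=\sqrt{NL}$. There is a score $w=w_L$ such that, with $\varphi(x)=\Ex w(\Bin(N,x))$,
\begin{enumerate}
\item[(i)] $\frac1{10}\min\{\Omega,x^{-1/2}\}\le\varphi'(x)\le3x^{-1/2}$ for all $x\in(0,1]$;
\item[(ii)] $|w(k)-w(k')|\le e^{14L}\,|\sqrt k-\sqrt{k'}|/\sqrt N$ for all $k,k'\in\{0,\dots,N\}$.
\end{enumerate}
If $L\le3$, one may take $w(k)=\sqrt{k/N}$.
\end{lemma}

\begin{proof}
Let $K\sim\Bin(N-1,x)$. For any score, $\varphi'(x)=N\,\Ex[w(K+1)-w(K)]$.

\emph{The plain score.} Let $w_0(k)=\sqrt{k/N}$, with mean function $\varphi_0$. The number $N(w_0(k+1)-w_0(k))$ lies between $\frac12\sqrt{N/(k+1)}$ and $\sqrt{N/(k+1)}$. We have $\Ex[K+1]\le Nx+1$ and $\Ex[1/(K+1)]\le1/(Nx)$. Two applications of Jensen's inequality give
\begin{equation}\label{eq:plain}
\tfrac12(x+1/N)^{-1/2}\le\varphi_0'(x)\le x^{-1/2}.
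\end{equation}
This proves the lemma for $L\le3$. From now on $L>3$, so $N\ge4$.

\emph{A polynomial.} Let $J=\lceil\Omega/2\rceil\le\Omega$. For $x=\sin^2\theta$ with $0<\theta\le\pi/2$, define
\[
G(x)=\sum_{j=1}^J\Big(\frac{\sin j\theta}{j\sin\theta}\Big)^2=\sum_{j=1}^J\ \prod_{l=1}^{j-1}\Big(1-\frac{x}{\sin^2(l\pi/j)}\Big)=\sum_{i=0}^{J-1}c_ix^i .
\]
The product formula is the factorization of the Chebyshev polynomials of the second kind.

The $j$th summand lies in $[0,\min\{1,1/(j^2x)\}]$, so $0\le G(x)\le2x^{-1/2}$. If $j\le x^{-1/2}$, then $j\theta\le\pi/2$ and the $j$th summand is at least $4/\pi^2$. Hence
\begin{equation}\label{eq:G}
G(x)\ge\frac4{\pi^2}\min\{J,\lfloor x^{-1/2}\rfloor\}\ge\frac2{\pi^2}\min\{\Omega,x^{-1/2}\}.
\end{equation}
The product formula also shows that $(-1)^ic_i\ge0$. For $y=\sinh^2t$ with $t>0$, we therefore have
\begin{equation}\label{eq:coef}
\sum_i|c_i|y^i=G(-y)=\sum_{j=1}^J\Big(\frac{\sinh jt}{j\sinh t}\Big)^2\le Je^{2Jt}\le Je^{2J\sqrt y}.
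\end{equation}
The resulting bound extends to $y=0$ by continuity.

\emph{The correction.} Let $M=\lceil N/2\rceil-1$. Then $J-1\le M$ and $N/4\le M\le(N-1)/2$. With binomial coefficients equal to zero outside their usual range, define
\[
g(k)=\binom{N-1}k^{-1}\sum_{i=0}^{J-1}c_i\binom{M-i}{k-i}\quad(0\le k<N),\qquad w(k)=w_0(k)+\frac1N\sum_{l=0}^{k-1}g(l).
\]
The binomial theorem gives $\Ex g(K)=(1-x)^{N-1-M}G(x)$, and so
\[
\varphi'(x)=\varphi_0'(x)+(1-x)^{\lfloor N/2\rfloor}G(x).
\]
The upper bound in (i) follows. The lower bound follows from \eqref{eq:plain} when $x\ge1/N$. When $x<1/N$, it follows from \eqref{eq:G} and $(1-x)^{\lfloor N/2\rfloor}\ge1/2$.

For (ii), note that $g(k)=0$ when $k>M$. For $k\le M$,
\[
\binom{M-i}{k-i}\le\binom Mk\Big(\frac kM\Big)^i,\qquad\binom Mk\le2^{-k}\binom{N-1}k .
\]
Apply \eqref{eq:coef} with $y=k/M\le4k/N$. Using $4\sqrt{Lk}\le12L+k/3$ and $2^{-k}e^{k/3}\le2^{-k/2}\le(k+1)^{-1/2}$, we get
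\[
\frac{|g(k)|}N\le\sqrt{\frac LN}\,2^{-k}e^{4\sqrt{Lk}}\le\frac{\sqrt L\,e^{12L}}{\sqrt{N(k+1)}}\le2\sqrt L\,e^{12L}\,\frac{\sqrt{k+1}-\sqrt k}{\sqrt N}.
\]
Summing the increments proves (ii), since $1+2\sqrt Le^{12L}\le e^{14L}$.
\end{proof}

\begin{lemma}[Uniform Deviation of Transformed Counts]\label{lem:dev}
Let $\mathcal A$ be a countable class of events with at most $\Pi$ traces on any $2EN$ points. Suppose that $|f(k)-f(k')|\le|\sqrt k-\sqrt{k'}|$ for all $k,k'\in\{0,\dots,N\}$. Let $\delta\in(0,1)$ and $\Gamma\ge\ln((4E+1)\Pi/\delta)$, and put $v(A)=\sum_i\min\{1,NP_i(A)\}$. With probability at least $1-\delta$, for all $A\in\mathcal A$,
\[
\Big|\sum_{i=1}^E\big(f(K_i(A))-\Ex f(K_i(A))\big)\Big|\le\sqrt{2\Gamma\min\{2E,\ 4v(A)+3\Gamma\}}.
\]
\end{lemma}

\begin{proof}
Let $K_i'$ be the counts of an independent copy of the data. We suppress $A$ and write $I_i=\mathbf 1\{K_i\ge1\}$ and $I_i'=\mathbf 1\{K_i'\ge1\}$. We claim that, for every real $\theta$,
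\begin{equation}\label{eq:sym}
\Ex\sup_A\exp\Big(\theta\sum_i\big(f(K_i)-f(K_i')\big)-\frac{\theta^2}2\sum_i(I_i+I_i')\Big)\le\Pi .
\end{equation}
Exchange each sample with its copy independently with probability $1/2$. This preserves the joint law. Condition on the $2EN$ points, and fix one trace of $\mathcal A$ on them.

The total $t_i=K_i+K_i'$ is unaffected by the exchanges. If $t_i=0$, source $i$ contributes nothing to the exponent. If $t_i\ge1$, then $I_i+I_i'\ge1$. In that case $W_i=f(K_i)-f(K_i')$ is symmetric, and
\[
|W_i|\le\frac{|K_i-K_i'|}{\sqrt{K_i}+\sqrt{K_i'}}\le\frac{|K_i-K_i'|}{\sqrt{t_i}} .
\]
The difference $K_i-K_i'$ is a sum of at most $t_i$ independent random signs. Thus $\Ex e^{\theta W_i}=\Ex\cosh(\theta W_i)\le e^{\theta^2/2}$. The exchanges in different sources are independent, so each trace contributes at most $1$. Summing over the traces proves \eqref{eq:sym}.

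Apply Jensen's inequality to the copy in \eqref{eq:sym}, and then Markov's inequality. With probability at least $1-\Pi e^{-\Gamma}$, for all $A$,
\begin{equation}\label{eq:offset}
\theta\sum_i\big(f(K_i)-\Ex f(K_i)\big)\le\frac{\theta^2}2V+\Gamma,\qquad\text{where }V=\sum_i(I_i+\Ex I_i).
\end{equation}
We use \eqref{eq:offset} a total of $4E+1$ times, so the overall failure probability is at most $\delta$.

First use it with $\theta=1$ and with $k\mapsto\mathbf 1\{k\ge1\}$ in place of $f$. This function satisfies the same hypothesis. We obtain $\sum_iI_i\le3\sum_i\Ex I_i+2\Gamma$, and hence $V\le4v(A)+2\Gamma$.

Then use it with $f$ and $\theta=\pm\sqrt{2\Gamma/t}$, for $t=1,\dots,2E$. For a given $A$, choose $t=\max\{1,\lceil V\rceil\}$. Since $V\le2E$ and $\Gamma\ge1$, we have $t\le\min\{2E,4v(A)+3\Gamma\}$. For this $t$, \eqref{eq:offset} bounds the absolute deviation by $\sqrt{2\Gamma t}$.
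\end{proof}

\end{document}
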